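\documentclass[12pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\dP}{\,P_Z(\mathrm dz')}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{\bfseries A Short Proof of the Convergence Rates\\
of Nash Learning under Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

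\begin{document}
\maketitle

\begin{abstract}
Under network interference, the best treatment for one individual depends on the
regime that everyone else follows. Xia, Zhang and Kong (2026) proposed Nash
learning to estimate a regime that minimizes the gain from unilateral deviation,
and they derived doubly robust convergence rates on random graphs. We give a
short proof of these rates under explicitly stated regularity conditions. The
regret bound follows from two facts: a single neighborhood is an i.i.d.\ sample,
and sieve regression is an orthogonal projection. Double robustness follows from
a covariance identity that holds on every graph. Apart from second-moment
calculations, the main theorem needs only the classical Vapnik--Chervonenkis
inequality for i.i.d.\ data. The argument removes that theorem's three growth
conditions and lowers the stochastic error from $L\sqrt{\log n/(n\rho_n)}$ to
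$\sqrt{L/(n\rho_n)}$, where $L$ is the sieve dimension and $n\rho_n$ is the order
of the expected degree. We also prove the companion results on constant
propensity scores and on the existence of Nash regimes.
\end{abstract}

\section{Introduction}\label{Sec:intro}

An individualized treatment regime assigns treatment on the basis of a unit's
covariates. Without interference, a good regime can be learned in two ways. One
can fit a treatment contrast, for example by weighted ordinary least squares
(WOLS) \citep{wallace2015}, or one can optimize an estimated criterion over a
class of rules \citep{kitagawa2018}. In both cases the analysis rests on averages
of independent terms.

Network interference changes both the target and the analysis.
\citet{viviano2025} and \citet{ananth2026} bound the regret of rules that
maximize population welfare on a network, and \citet{jiang2023} extend WOLS to
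outcomes that depend on neighbors' treatments. \citet{li2022} study treatment
effects when the network is drawn from a graphon, and \citet{parise2023} study
equilibria of games on such networks. Working in a random-graph model of this
type, \citet{xia2026} introduced Nash regimes, under which no unit gains from a
unilateral change of treatment, together with an estimator called Nash learning.
Their main result, Theorem~3 of that paper, bounds the error of WOLS and the
excess regret of the learned regime.

Three features make this result look hard to prove. Neighborhoods overlap, so the
regressors and pseudo-outcomes are dependent. The estimated regret involves a
regression of growing dimension, which is refitted for each candidate regime.
Finally, a regime enters its own regret twice, once through a unit's treatment
and once through the treatments of its neighbors. We show that each feature can
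be handled in a few lines. Our contributions are as follows.

First, we bound the excess regret without ever using the joint law of two
neighborhoods. The fitted values of the sieve regression are an orthogonal
projection, so errors in the pseudo-outcomes matter only through their mean
square. This can be bounded one unit at a time, and the neighbors of one unit are
conditionally i.i.d. Moreover, the conditional treatment effect is an integral of
the regime against a fixed bounded kernel. Taking absolute values inside that
integral removes the second appearance of the regime. No eigenvalue of the sieve
design, matrix concentration inequality, or covering of the class of regret
functions is needed.

Second, we treat WOLS as two separate regressions, one for each treatment arm.
Their normal equations differ by sums of the form $\sum_i\{A_i-\pi(X_i)\}h_i$,
where $h_i$ depends on the treatments of the neighbors of $i$. Such a sum has
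variance $O(n)$ on every graph, so no expansion of $h_i$ and no control of the
minimum degree is needed.

Third, the shorter argument gives a stronger conclusion. It saves a factor
$\sqrt{L\log n}$ in the stochastic error, and it frees the main theorem from all
growth conditions other than $n\rho_n\to\infty$, which is part of the model.

The model, the estimator and the original theorems are due to \citet{xia2026},
and the tools that we combine are known. The variance of one neighborhood average
in a latent position graph was studied by \citet{gjorgjevski2023}. Our covariance
identity is the discrete Skorohod isometry \citep{privault2008}, and
\citet[Lemma~2 and Proposition~3]{li2022} bound sums of the same form in their
analysis of the direct effect. The projection argument is the usual one for
fixed-design least squares \citep[Chapter~11]{gyorfi2002}. Moving a supremum
inside an integral is the convex hull principle for Rademacher averages
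\citep{bartlett2002}. Expressing regret through a second, deviating strategy goes
back to \citet{nikaido1955}, and we use the margin condition as in
\citet{audibert2007}.

One qualification is needed. \citet{xia2026} describe their Assumptions 9--13 in
words, and they defer the exact statements and all proofs to a supplement that
was not available to us. Conditions C1--C5 below are our formulation of that
description, in a form implied by the customary versions of such assumptions. We
have not checked them against the wording of the supplement, and our comparisons
refer to the main text. No result of \citet{xia2026} is used in our proofs.

Section~\ref{Sec:method} sets out the model and the estimator.
Section~\ref{Sec:theory} states the convergence rates, and
Section~\ref{Sec:discussion} concludes. Complete proofs are in the supplementary
material at the end of this paper, where
Sections~\ref{Sec:lemmas}--\ref{Sec:proofmain} prove the main theorem. Theorems
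and numbered assumptions carry the same numbers as in \citet{xia2026}.

\section{Methodology}\label{Sec:method}

Unit $i$ has covariates $X_i\in\cX\subset\mathbb R^q$, a latent vector $U_i$, a
treatment $A_i\in\{0,1\}$ and an outcome $Y_i$. Write $Z_i=(X_i,U_i)$, with law
$P_Z$ and generic values $z=(x,u)$ and $z'=(x',u')$. The pairs $(Z_i,A_i)$,
$1\le i\le n$, are i.i.d., and $\pi(x)=P(A_i=1\mid X_i=x)$ is the propensity
score. The network has adjacency matrix $\boldsymbol E$, neighborhoods $\cN_i$
and degrees $N_i=|\cN_i|$. The following assumptions hold throughout.

\medskip
Assumption 1 (Undirected graph). The matrix $\boldsymbol E$ is symmetric with
zero diagonal.

Assumption 2 (Random graph). We have $U_i\perp\!\!\!\perp A_i\mid X_i$. Given all
the pairs $(Z_i,A_i)$, the edges $E_{ij}$, $i<j$, are independent Bernoulli
variables with means $\rho_nG(Z_i,Z_j)$.

Assumption 3 (Sparsity). The function $G$ is symmetric and measurable with values
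in $[\epsilon,1]$, where $\epsilon>0$. Also, $\rho_n\le1$ and $n\rho_n\to\infty$.
\medskip

Both dense and sparse networks are covered. For a bounded function $f$ of
$(Z,A)$, define the neighborhood average and its population counterpart by
\[
 \bar f_{\cN_i}=\frac1{N_i}\sum_{j\in\cN_i}f(Z_j,A_j),\qquad
 \bar f(z)=\frac{E\{G(z,Z)f(Z,A)\}}{g(z)},\qquad g(z)=E\{G(z,Z)\},
\]
with $\bar f_{\cN_i}=0$ if $N_i=0$. By Assumption 2, the counterpart of
$\bar A_{\cN_i}$ is $\bar\pi(z)$. The outcome is written as
\[
 Y_i=\mu(X_i,\bar A_{\cN_i})+A_i\,\delta(X_i,\bar A_{\cN_i})+\varepsilon_i,
\]
where $\mu$ is the baseline outcome function, $\delta$ is the treatment contrast
and $\varepsilon_i$ is the residual.

We write $\Pn$ for the average over the $n$ units, $Pf=E\{f(Z)\}$ and
$\|v\|_n^2=n^{-1}\sum_iv_i^2$. Inside $\|\cdot\|_n$, a function stands for its
vector of sample values. The letter $C$ denotes constants that may change from
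line to line but do not depend on $n$, $L$ or the regime.

\subsection{Nash regimes and their existence}

A regime is a measurable map $d:\cX\to\{0,1\}$. When the other units follow $d$,
the conditional treatment effect is
\[
 \tau(x;d)=\lim_{n\to\infty}\tau_n(x;d),\qquad
 \tau_n(x;d)=E\{\delta(X_i,\bar d_{\cN_i})\mid X_i=x\}.
\]
Assumptions 4--7 of \citet{xia2026} (consistency, no unmeasured confounding,
anonymous interference and overlap) give $\tau_n$ its causal meaning. We take the
display as the definition and make no further use of them.

\begin{definition}
Let $\ell(a,t)=\max(t,0)-at$. The regret of $d$ is
$\cR(d)=E[\ell\{d(X),\tau(X;d)\}]$. A regime attaining $\alpha^*=\min_d\cR(d)$ is
an $\alpha^*$-Nash regime. A regime $d$ is a Nash regime if $\cR(d)=0$, that is,
if $d(x)=I\{\tau(x;d)>0\}$ for almost every $x$ with $\tau(x;d)\neq0$.
\end{definition}

The next two results identify $\tau$ and give conditions under which
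$\alpha^*=0$.

\begin{theorem}\label{the:limit}
If $\delta(x,\cdot)$ is bounded and continuous on $[0,1]$ for each $x$, then the
limit $\tau$ exists and $\tau(x;d)=E[\delta\{x,\bar d(Z)\}\mid X=x]$.
\end{theorem}

\begin{theorem}\label{the:existence}
In the setting of Theorem~\ref{the:limit}, each of the following implies that a
Nash regime exists.

(i) The function $\delta(x,\cdot)$ is non-decreasing for each $x$.

(ii) For some $\lambda\in[0,1)$ and all regimes $d,d'$,
\[
 E|I\{\tau(X;d)>0\}-I\{\tau(X;d')>0\}|\le\lambda E|d(X)-d'(X)|.
\]
\end{theorem}

\citet{xia2026} obtain the two cases from the Knaster--Tarski and Banach fixed
point theorems. A single best-response iteration, as in \citet{topkis1979},
covers both.

\subsection{Nash learning}

For estimation, the contrast is assumed to be
$\delta(x,t)=\Psi(x,t)^\top\beta^*$ with
$\Psi(x,t)=(1,x^\top,t,tx^\top)^\top$. Let $\Psi_i=\Psi(X_i,\bar A_{\cN_i})$, and
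let $\hat\pi:\cX\to[0,1]$ estimate the propensity score. The WOLS estimator is
\begin{equation}\label{eq:wols}
 (\hat\beta,\hat\gamma)=\argmin_{\beta,\gamma}\sum_{i=1}^n
 |A_i-\hat\pi(X_i)|\,(Y_i-\Psi_i^\top\gamma-A_i\Psi_i^\top\beta)^2 .
\end{equation}

Let $\cS_L$ be the span of $L$ basis functions on $\cX$. We take it to contain
the constants, as spline and indicator bases do. The candidate regimes are
$\cD_L=\{I\{s>0\}:s\in\cS_L\}$; normalizing the coefficients of $s$ does not
change this class. For each $d$, the pseudo-outcomes
$\widehat Y_i(d)=\Psi(X_i,\bar d_{\cN_i})^\top\hat\beta$ are regressed on the
basis. The fitted values are
\[
 \{\hat\tau(X_i;d)\}_{i=1}^n=\Pi\widehat Y(d),
\]
where $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto
$\{(s(X_1),\dots,s(X_n))^\top:s\in\cS_L\}$. Nash learning returns
\[
 \hat d\in\argmin_{d\in\cD_L}\widehat\cR(d),\qquad
 \widehat\cR(d)=\frac1n\sum_{i=1}^n\ell\{d(X_i),\hat\tau(X_i;d)\}.
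\]
The minimum is attained because $\widehat\cR$ takes finitely many values.

\section{Theoretical results}\label{Sec:theory}

We first reduce the excess regret to the error of $\hat\beta$, and then bound
that error under two designs. Our regularity conditions are as follows.

\medskip
Condition C1 (Margin). Some $\alpha^*$-Nash regime has the form
$d^*=I\{f^*>0\}$, where $P\{0<f^*(X)\le t\}\le Ct^\nu$ for some $\nu>0$ and all
$t>0$.

Condition C2 (Covariates and smoothness). The set $\cX$ is bounded. Each of the
functions $f^*$ and $\tau(\cdot;d)$, $d\in\cD_L$, is within uniform distance
$a_L=CL^{-p/q}$ of an element of $\cS_L$.

Condition C3 (Propensity score). For a fixed function $\pi^0$ and a sequence
$r_\pi\to0$, we have $\|\hat\pi-\pi^0\|_n=O_p(r_\pi)$. Both $\pi(X)$ and
$\pi^0(X)$ lie in $(0,1)$ almost surely.

Condition C4 (Baseline outcome). The function $\mu$ is bounded, and
$|\mu(x,t)-\mu(x,t')|\le C|t-t'|^{1/2}$ for all $x\in\cX$ and $t,t'\in[0,1]$.

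Condition C5 (Residuals). The vector
$\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ satisfies
$E(\varepsilon\varepsilon^\top\mid\{X_i,A_i\}_{i=1}^n,\boldsymbol E)\preceq CI_n$.
\medskip

Condition C1 is one side of the usual margin condition. Condition C2 is the
standard approximation property of tensor-product splines on a H\"older ball of
order $p$ \citep{schumaker2007}, and it is our only use of smoothness in $x$. The
H\"older bound may be imposed on $\tau$, or on $\tau_n$ uniformly in $n$, since
such a ball is closed under pointwise limits. Condition C3 follows from
positivity and a uniform convergence rate, and it requires no sample splitting.
Condition C4 holds for any bounded $\mu$ that is uniformly Lipschitz in $t$.
Condition C5 holds for conditionally independent, centered residuals with bounded
variances.

We call the propensity score model correct if $\pi^0=\pi$, and the baseline
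outcome model correct if $\mu=\Psi^\top\gamma^*$ for some $\gamma^*$. Put
$b=\min\{\nu,1\}p/q$.

\begin{proposition}\label{pro:regret}
Under Conditions C1 and C2, for every $n$ and $L$ there is a random variable
$V\ge0$ with $E(V)\le C\sqrt{L/(n\rho_n)}$ such that, for any estimator
$\hat\beta$,
\[
 \cR(\hat d)-\min_d\cR(d)\le CL^{-b}+V+C\|\hat\beta-\beta^*\|_2 .
\]
\end{proposition}

\begin{remark}\label{rem:opt}
If $\hat d\in\cD_L$ is computed only approximately, the optimization error
$\zeta_n=\widehat\cR(\hat d)-\min_{d\in\cD_L}\widehat\cR(d)$ is added to this
bound and to the regret bounds below. The proof includes this case.
\end{remark}

\subsection{Well-conditioned design}

The main theorem concerns limiting regressors that are not collinear.

\medskip
Assumption 8. With $\Psi^\circ=\Psi\{X,\bar\pi(Z)\}$, the matrix
$E(\Psi^\circ\Psi^{\circ\top})$ is positive definite.

\begin{theorem}\label{the:main}
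Suppose that Assumption 8 and Conditions C1--C5 hold, and that at least one of
the propensity score model and the baseline outcome model is correct. Then, for
any sequence $L=L_n$,

(i) $\|\hat\beta-\beta^*\|_2=O_p(n^{-1/2}+r_\pi)$;

(ii) $\cR(\hat d)-\min_d\cR(d)
=O_p\{L^{-\min\{\nu,1\}p/q}+\sqrt{L/(n\rho_n)}+r_\pi\}$.
\end{theorem}

The version in \citet{xia2026} has $L\sqrt{\log n/(n\rho_n)}$ as the middle term
of (ii). It also requires $L/\log n\to\infty$,
$L\sqrt{\log n/(n\rho_n)}\to0$ and $n\rho_n/\log n\to\infty$. With
$L\asymp(n\rho_n)^{1/(2b+1)}$, Theorem~\ref{the:main} gives the rate
$(n\rho_n)^{-b/(2b+1)}+r_\pi$, compared with their optimized rate
$(n\rho_n/\log n)^{-b/(2b+2)}+r_\pi$.

\subsection{Constant propensity score}

If $\pi$ is constant, then so is $\bar\pi$, and Assumption 8 fails. The same
argument still applies once $\bar A_{\cN_i}$ is centered and multiplied by
$\sqrt{n\rho_n}$.

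\medskip
Assumption 14. With $\tilde X=(1,X^\top)^\top$, the matrix
$E(\tilde X\tilde X^\top)$ is positive definite.

\begin{theorem}\label{the:constant}
Suppose that Assumption 14 and Conditions C1, C2, C4 and C5 hold, that
$\hat\pi=\pi\in(0,1)$ is a known constant, and that $\rho_n\to0$ and
$n\rho_n/\log n\to\infty$. Then, for any sequence $L=L_n$,

(i) $\|\hat\beta-\beta^*\|_2=O_p(\sqrt{\rho_n})$;

(ii) $\cR(\hat d)-\min_d\cR(d)
=O_p\{L^{-\min\{\nu,1\}p/q}+\sqrt{L/(n\rho_n)}+\sqrt{\rho_n}\}$.
\end{theorem}

The term $\sqrt{\rho_n}$ is the parametric rate $n^{-1/2}$ multiplied by the
rescaling factor. Compared with Theorem~4 of \citet{xia2026}, we again save
$\sqrt{L\log n}$ in the middle term and impose no condition on $L$.

\section{Discussion}\label{Sec:discussion}

We have derived the convergence rates of Nash learning from the law of one
neighborhood, a projection and a covariance identity.
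Proposition~\ref{pro:regret} does not depend on how $\hat\beta$ is constructed,
so it also applies to other estimators of the contrast. All of our results are
upper bounds. In particular, the proof ignores any cancellation between the
errors of different neighborhoods, and we do not claim that the dependence on
$\rho_n$ is sharp.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary material}

\section{Two lemmas}\label{Sec:lemmas}

We use the Vapnik--Chervonenkis inequality in the following form. If
$W_1,\dots,W_m$ are i.i.d.\ with any law on $\cX$ and $|h|\le1$, then
\begin{equation}\label{eq:vc}
 E\sup_{d\in\cD_L}\Big|\frac1m\sum_{j=1}^md(W_j)h(W_j)-E\{d(W_1)h(W_1)\}\Big|^2
 \le\frac{C_0L}{m}
\end{equation}
for a universal constant $C_0$. Indeed, the positivity sets of a function space
of dimension at most $L$ have VC dimension at most $L$ \citep{dudley1978}, and
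multiplication by $h$ does not increase $L_2$ distances. Thus \eqref{eq:vc} is
given by Theorems 2.6.4 and 2.14.1 of \citet{vaart1996}. Our suprema are
measurable because $\cD_L$ has a countable subclass that is dense under pointwise
convergence.

\begin{lemma}\label{lem:neighbor}
For every $z$ and every measurable $f$ with values in $[0,1]$,
\[
 E\big[\{\bar f_{\cN_i}-\bar f(z)\}^2\mid Z_i=z\big]\le\frac C{n\rho_n},\qquad
 E\Big[\sup_{d\in\cD_L}\{\bar d_{\cN_i}-\bar d(z)\}^2\,\Big|\,Z_i=z\Big]
 \le\frac{CL}{n\rho_n}.
\]
\end{lemma}

\begin{proof}
Condition on $Z_i=z$. The triples $(Z_j,A_j,E_{ij})$, $j\ne i$, are then i.i.d.,
so $N_i$ is binomial with parameters $n-1$ and
$\theta=\rho_ng(z)\ge\epsilon\rho_n$. Condition also on $\cN_i$. By Bayes' rule,
the pairs $(Z_j,A_j)$, $j\in\cN_i$, are i.i.d.\ with density $G(z,\cdot)/g(z)$
relative to the law of $(Z,A)$. Hence $\bar f_{\cN_i}$ is the mean of $N_i$
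i.i.d.\ variables with expectation $\bar f(z)$. By the variance formula and
\eqref{eq:vc}, the two conditional expectations are at most $C/(N_i+1)$ and
$CL/(N_i+1)$. These bounds hold trivially when $N_i=0$. Finally,
\[
 E\Big(\frac1{N_i+1}\,\Big|\,Z_i=z\Big)=\frac{1-(1-\theta)^n}{n\theta}
 \le\frac1{\epsilon n\rho_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:limit}]
Given $Z_i=z$, Lemma~\ref{lem:neighbor} shows that
$\bar d_{\cN_i}\to_p\bar d(z)$. Hence
$E\{\delta(x,\bar d_{\cN_i})\mid Z_i=z\}\to\delta\{x,\bar d(z)\}$. Integrate over
$U_i$ given $X_i=x$ and use bounded convergence.
\end{proof}

Let $\cG=\sigma(Z_1,\dots,Z_n,\boldsymbol E)$, and write $E_\cG$ for expectation
given $\cG$. By Assumption 2, given $\cG$ the treatments are independent
Bernoulli variables with means $\pi_i=\pi(X_i)$. For a function $F$ of the
treatments, let $\Delta_jF=F|_{A_j=1}-F|_{A_j=0}$.

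\begin{lemma}\label{lem:score}
Given $\cG$, let each $h_i$ be a function of $(A_j)_{j\neq i}$. Then
\[
 E_\cG\Big\{\sum_i(A_i-\pi_i)h_i\Big\}^2
 \le\sum_iE_\cG\Big\{h_i^2+\sum_j(\Delta_jh_i)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\sigma_j^2=\pi_j(1-\pi_j)$. Averaging over $A_j$ gives
$E_\cG\{(A_j-\pi_j)F\}=\sigma_j^2E_\cG(\Delta_jF)$ for any $F$. Apply this twice.
Since $\Delta_ih_i=\Delta_jh_j=0$, for $i\ne j$ we obtain
\[
 E_\cG\{(A_i-\pi_i)(A_j-\pi_j)h_ih_j\}
 =\sigma_i^2\sigma_j^2E_\cG(\Delta_jh_i\,\Delta_ih_j)
 \le\tfrac12E_\cG\{(\Delta_jh_i)^2+(\Delta_ih_j)^2\}.
\]
Sum over $i\neq j$ and add the diagonal terms, which are at most $E_\cG(h_i^2)$.
\end{proof}

\section{Proof of Proposition~\ref{pro:regret}}\label{Sec:proofregret}

Write $\delta(x,t)=\delta_0(x)+\delta_1(x)t$, $\tau_d=\tau(\cdot;d)$,
$\hat\tau_d=\hat\tau(\cdot;d)$ and $y_d(z)=\delta\{x,\bar d(z)\}$. Since $\cX$ is
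bounded and $g\ge\epsilon$, the function $\delta_0$ and the kernels
\[
 K(z,z')=\delta_1(x)G(z,z')/g(z),\qquad k(x,z')=E\{K(Z,z')\mid X=x\}
\]
are bounded. By the definition of $\bar d$ and Theorem~\ref{the:limit},
\begin{equation}\label{eq:kernel}
\begin{split}
 y_d(z)&=\delta_0(x)+\int K(z,z')\,d(x')\dP,\\
 \tau_d(x)&=\delta_0(x)+\int k(x,z')\,d(x')\dP .
\end{split}
\end{equation}
The function $\ell(a,\cdot)$ is $1$-Lipschitz for $a\in\{0,1\}$, so
\begin{equation}\label{eq:split}
 |\widehat\cR(d)-\cR(d)|\le\|\hat\tau_d-\tau_d\|_n+|(\Pn-P)\ell(d,\tau_d)|.
\end{equation}
We bound both terms uniformly over $d\in\cD_L$.

\medskip
\emph{Step 1: the regression.} Decompose
\[
 \hat\tau_d-\tau_d=\Pi\{\widehat Y(d)-y_d\}+\Pi(y_d-\tau_d)-(I_n-\Pi)\tau_d .
\]
The last term has $\|\cdot\|_n$-norm at most $a_L$ by Condition C2. Since $\Pi$
is a contraction, the first has norm at most $C\|\hat\beta-\beta^*\|_2+CV_1$,
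where
\[
 V_1^2=\frac1n\sum_i\sup_{d\in\cD_L}\{\bar d_{\cN_i}-\bar d(Z_i)\}^2 .
\]
Lemma~\ref{lem:neighbor} gives $E(V_1^2)\le CL/(n\rho_n)$. By \eqref{eq:kernel}
and $|d|\le1$, the middle term has norm at most
\[
 V_2=\int\|\Pi H(z')\|_n\dP,\qquad H_i(z')=K(Z_i,z')-k(X_i,z').
\]
Given $X_1,\dots,X_n$, the matrix $\Pi$ is fixed and the $H_i(z')$ are
independent, centered and bounded. Therefore
$E\|\Pi H(z')\|_n^2\le CE(\tr\Pi)/n\le CL/n$, and $E(V_2)\le C\sqrt{L/n}$.

\medskip
\emph{Step 2: the sample average.} Choose $s\in\cS_L$ within $a_L$ of $\tau_d$,
and let $d'=I\{s>0\}\in\cD_L$. Wherever $d'$ differs from $I\{\tau_d>0\}$ we have
$|\tau_d|\le a_L$. Hence $0\le\ell(d,\tau_d)-(d'-d)\tau_d\le a_L$, and
\[
 |(\Pn-P)\ell(d,\tau_d)|\le a_L+2\sup_{e\in\cD_L}|(\Pn-P)(e\tau_d)|.
\]
By \eqref{eq:kernel} and $|d|\le1$ again, this supremum is at most
\[
 V_3=\sup_{e\in\cD_L}|(\Pn-P)(e\delta_0)|
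 +\int\sup_{e\in\cD_L}|(\Pn-P)\{e\,k(\cdot,z')\}|\dP .
\]
Applying \eqref{eq:vc} to $\delta_0$ and to each $k(\cdot,z')$ gives
$E(V_3)\le C\sqrt{L/n}$.

\medskip
\emph{Step 3: comparison with $d^*$.} Choose $s\in\cS_L$ within $a_L$ of $f^*$,
and let $d_L=I\{s-a_L>0\}\in\cD_L$. The regimes $d_L$ and $d^*$ can differ only
where $0<f^*\le2a_L$, so $P|d_L-d^*|\le Ca_L^\nu$ by Condition C1. By
\eqref{eq:kernel}, $|\tau_{d^*}|\le C$ and
$|\tau_{d_L}-\tau_{d^*}|\le CP|d_L-d^*|$. Consequently,
\[
 \cR(d_L)-\cR(d^*)\le P|\tau_{d_L}-\tau_{d^*}|+P|(d_L-d^*)\tau_{d^*}|\le Ca_L^\nu .
\]
We have $\widehat\cR(\hat d)\le\widehat\cR(d_L)+\zeta_n$, where $\zeta_n=0$ for
an exact minimizer. Combining this with \eqref{eq:split} and Steps 1 and 2 yields
\begin{align*}
 \cR(\hat d)-\cR(d^*)
 &\le2\sup_{d\in\cD_L}|\widehat\cR(d)-\cR(d)|+Ca_L^\nu+\zeta_n\\
 &\le C\big(a_L+a_L^\nu+V_1+V_2+V_3+\|\hat\beta-\beta^*\|_2\big)+\zeta_n .
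\end{align*}
Since $a_L+a_L^\nu\le CL^{-b}$ and $\rho_n\le1$, the proposition and
Remark~\ref{rem:opt} follow with $V=C(V_1+V_2+V_3)$.\qed

\section{Proof of Theorem~\ref{the:main}}\label{Sec:proofmain}

By Proposition~\ref{pro:regret} and Markov's inequality, it suffices to prove
(i). Let $\mu_i=\mu(X_i,\bar A_{\cN_i})$, $w_{i1}=A_i\{1-\hat\pi(X_i)\}$ and
$w_{i0}=(1-A_i)\hat\pi(X_i)$. For $a\in\{0,1\}$, put
\[
 M_a=\frac1n\sum_iw_{ia}\Psi_i\Psi_i^\top,\qquad
 v_a=\frac1n\sum_iw_{ia}\Psi_i\mu_i,\qquad
 \xi_a=\frac1n\sum_iw_{ia}\Psi_i\varepsilon_i .
\]
In the parameters $\gamma$ and $\gamma+\beta$, problem \eqref{eq:wols} splits
into one regression for each arm. When $M_0$ and $M_1$ are invertible, the
solutions are $\hat\gamma+a\hat\beta=a\beta^*+M_a^{-1}(v_a+\xi_a)$. Thus
\begin{equation}\label{eq:identity}
\begin{split}
 \hat\beta-\beta^*&=B+M_1^{-1}\xi_1-M_0^{-1}\xi_0,\\
 B&=M_1^{-1}v_1-M_0^{-1}v_0=M_1^{-1}\{(v_1-v_0)-(M_1-M_0)M_0^{-1}v_0\}.
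\end{split}
\end{equation}
The quantities $\Psi_i$, $\mu_i$ and $v_a$ are bounded, and
$\|\varepsilon\|_n=O_p(1)$ by Condition C5. By Condition C3 and the
Cauchy--Schwarz inequality, replacing $\hat\pi$ by $\pi^0$ changes each of $M_a$,
$v_a$ and $\xi_a$ by $O_p(r_\pi)$.

\medskip
\emph{The design.} By Lemma~\ref{lem:neighbor}, replacing $\bar A_{\cN_i}$ by
$\bar\pi(Z_i)$ changes $M_a$ by $o_p(1)$. After both replacements, $M_a$ is an
i.i.d.\ average. Hence $M_a\to_pE\{\omega_a(X)\Psi^\circ\Psi^{\circ\top}\}$, with
$\omega_1=\pi(1-\pi^0)$ and $\omega_0=(1-\pi)\pi^0$. These weights are positive
almost surely, so both limits are positive definite by Assumption 8. Thus $M_a$
is invertible with probability tending to one, and $M_a^{-1}=O_p(1)$.

\medskip
\emph{The residuals.} With $\pi^0$ in place of $\hat\pi$, each entry of $\xi_a$
has the form $n^{-1}\sum_ic_i\varepsilon_i$, where the $c_i$ are bounded
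functions of the covariates, treatments and network. Its second moment is at most
$C/n$ by Condition C5. Hence $\xi_a=O_p(n^{-1/2}+r_\pi)$.

\medskip
\emph{Double robustness.} If the baseline outcome model is correct, then
$v_a=M_a\gamma^*$ and $B=0$. Suppose instead that $\pi^0=\pi$. Since
$w_{i1}-w_{i0}=A_i-\hat\pi(X_i)$, each entry of $M_1-M_0$ or $v_1-v_0$ equals
\[
 \frac1n\sum_i(A_i-\pi_i)h_i+O_p(r_\pi),
\]
where $h_i$ is an entry of $\Psi_i\Psi_i^\top$ or $\Psi_i\mu_i$. Such an $h_i$ is
bounded and involves only the treatments of the neighbors of $i$. Changing one of
them moves $\bar A_{\cN_i}$ by $1/N_i$, so $(\Delta_jh_i)^2\le C/N_i$ for
$j\in\cN_i$ by Condition C4. Therefore $\sum_j(\Delta_jh_i)^2\le C$ on every
graph, and Lemma~\ref{lem:score} shows that the average above is $O_p(n^{-1/2})$.
Hence $B=O_p(n^{-1/2}+r_\pi)$. In either case, \eqref{eq:identity} gives (i).\qed

\section{Proof of Theorem~\ref{the:constant}}

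Again it suffices to prove (i). Put $m=n\rho_n$,
$T_i=\sqrt m(\bar A_{\cN_i}-\pi)$ and
$\tilde\Psi_i=(\tilde X_i^\top,T_i\tilde X_i^\top)^\top$. Then
$\tilde\Psi_i=J\Psi_i$ for a deterministic invertible matrix $J$ of norm
$O(\sqrt m)$. Define $M_a$, $v_a$, $\xi_a$ and $B$ as before, with $\tilde\Psi_i$
in place of $\Psi_i$. Identity \eqref{eq:identity} becomes
\[
 \hat\beta-\beta^*=J^\top(B+M_1^{-1}\xi_1-M_0^{-1}\xi_0),
\]
so it is enough to show that the term in parentheses is $O_p(n^{-1/2})$.

Given $Z_i$, the degree $N_i$ is binomial with mean in
$[\epsilon m(1-1/n),m]$. By Chernoff's bound, for large $n$ it lies outside
$[\epsilon m/2,2m]$ with probability at most $2e^{-cm}$, where $c>0$. Since
$m/\log n\to\infty$, we may restrict attention to the $\cG$-measurable event that
all degrees lie in this interval. On this event, binomial moments give
\[
 E_\cG(T_i)=0,\qquad E_\cG(T_i^2)=\pi(1-\pi)m/N_i\ge\pi(1-\pi)/2,\qquad
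 E_\cG(T_i^4)\le C,
\]
and $|\Delta_jT_i|\le CE_{ij}/\sqrt{N_i}$. Let $h_i$ be an entry of
$\tilde\Psi_i\tilde\Psi_i^\top$ or $\tilde\Psi_i\mu_i$. By Condition C4,
$|h_i|\le C(1+T_i^2)$ and $|\Delta_jh_i|\le C(1+|T_i|)E_{ij}/\sqrt{N_i}$, so
\begin{equation}\label{eq:energy}
 E_\cG\Big\{h_i^2+\sum_j(\Delta_jh_i)^2\Big\}\le C .
\end{equation}
It follows that $v_0$ and $M=n^{-1}\sum_i\tilde\Psi_i\tilde\Psi_i^\top$ are
$O_p(1)$. By Lemma~\ref{lem:score}, $M_1-M_0$ and $v_1-v_0$ are $O_p(n^{-1/2})$.
By Condition C5, the conditional second moment of $\|\xi_a\|_2$ is at most
$C\tr(M)/n$, so $\xi_a=O_p(n^{-1/2})$.

It remains to show that $M_a^{-1}=O_p(1)$. Since
$\pi M_1+(1-\pi)M_0=\pi(1-\pi)M$, we have $M_a=\pi(1-\pi)M+o_p(1)$. The
Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} gives
$\Var(F\mid\cG)\le\sum_jE_\cG(\Delta_jF)^2$ for any function $F$ of the
treatments. Together with the Cauchy--Schwarz inequality and \eqref{eq:energy},
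this yields
\[
 \Var\Big(\frac1n\sum_ih_i\,\Big|\,\cG\Big)
 \le\frac1{n^2}\sum_jN_j\sum_{i\in\cN_j}E_\cG(\Delta_jh_i)^2
 \le\frac{Cm}n=C\rho_n\to0 .
\]
Hence $M=E_\cG(M)+o_p(1)$. By the moments of $T_i$, the matrix $E_\cG(M)$ is block
diagonal, and both blocks dominate
$\{\pi(1-\pi)/2\}\,\Pn(\tilde X\tilde X^\top)$. The latter converges to a
positive definite matrix by Assumption 14, which completes the proof.\qed

\section{Proof of Theorem~\ref{the:existence}}

Set $d_0=0$ and $d_{t+1}=I\{\tau(\cdot;d_t)>0\}$. Under (i), $\tau(x;d)$ is
non-decreasing in $d$ by Theorem~\ref{the:limit}, so $d_t$ is non-decreasing in
$t$ by induction. Under (ii),
$\sum_tE|d_{t+1}(X)-d_t(X)|\le\sum_t\lambda^t<\infty$. In both cases $d_t$
converges almost everywhere to the regime $d^*=\liminf_td_t$. By bounded
convergence, $\bar d_t(z)\to\bar d^*(z)$ for every $z$, and then
$\tau(x;d_t)\to\tau(x;d^*)$ for every $x$. Therefore
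$d^*(x)=\lim_td_{t+1}(x)=I\{\tau(x;d^*)>0\}$ for almost every $x$ with
$\tau(x;d^*)\ne0$.\qed

\end{document}
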